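# Expanders in Nearly Euclidean Norms and the Limits of Adversarially Robust Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset whose neighborhood graph is an expander has no adversarially robust features. We ask which norms allow such a dataset to be widely spread out. Our main result is that random regular graphs embed with **constant distortion** into a Banach space of **type 2 and cotype $q$**, for every $q>2$. The value $q=2$ is impossible, since it forces the space to be Hilbertian. It follows that the logarithmic losses in Bourgain's embedding theorem and in Naor's average John theorem already occur in such spaces. In the worst case, these norms are as bad for robust features as $\ell_\infty$. In the other direction, we prove that every uniformly smooth norm saves a power of the logarithm in the average John theorem. This rules out the sharpness of Naor's bound for smooth norms, which he had left open.

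## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier [Szegedy et al., 2014]. To separate the geometry of this phenomenon from the difficulty of learning, Garg, Sharan, Zhang and Valiant [2018] proposed studying *robust features*: functions that vary across a dataset but barely move when a datapoint is perturbed. They related such features to the Laplacian spectrum of the graph joining nearby datapoints. Their broader question was which geometric properties of the data make robustness possible.

The simplest candidate is that typical datapoints are much farther apart than the adversary can move them. In Euclidean space this suffices, because the identity map is then a robust vector-valued feature. In $\ell_\infty$ it does not. Every graph embeds isometrically into $\ell_\infty$, so the datapoints can form an expander with short edges and a large average distance.

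It is natural to hope that this happens only for norms that contain large copies of $\ell_\infty^k$. Whether it does is a question of Pisier [2010] and Mendel and Naor [2014] about nonlinear spectral gaps. We show that the hope fails as badly as it could. A norm can be almost Euclidean, as measured by type and cotype, and still contain expanders with all their distances preserved up to a constant factor.

### 1.1 Robustness to Adversarial Perturbations

Let $X=(x_1,\dots,x_N)$ be a dataset in a normed space $(E,\|\cdot\|)$, and write $|\cdot|$ for Euclidean norms. A *feature* is a map $f:E\to\ell_2$, so it may have any number of real coordinates. The *spread* of $X$ and the variance of $f$ are
$$\sigma(X)=\frac1{N^2}\sum_{i,j}\|x_i-x_j\|,\qquad \operatorname{Var}_X f=\frac1{2N^2}\sum_{i,j}|f(x_i)-f(x_j)|^2 .$$

**Definition 1.** The *robust radius* $\rho(X)$ is the supremum of those $\varepsilon$ for which some feature $f$ with $\operatorname{Var}_Xf=1$ satisfies $|f(x_i)-f(x')|\le 1/4$ for all $i$ and all $x'$ with $\|x_i-x'\|\le\varepsilon$.

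In Euclidean space, $\rho(X)\ge c\,\sigma(X)$. For an arbitrary norm on $\mathbb R^d$ with $d\ge2$, the average John theorem [Naor, 2021, Theorem 1] gives
$$\rho(X)\ \ge\ c\,\sigma(X)/\log d. \tag{1}$$
We want to know which assumptions on the norm improve (1).

### 1.2 Summary of Results

Section 2 constructs a space of type 2 and cotype $q$ that contains random regular graphs with constant distortion (Theorem 1). To our knowledge, no space of finite cotype was known to contain expanders with bounded distortion. Section 3 deduces that (1) is tight for norms with bounded type 2 and cotype $q$ constants (Theorem 3). Section 4 shows that for $p$-smooth norms, the factor $\log d$ in (1) can be replaced by $(\log d)^{(1-\eta)/p}$ with $\eta>0$ (Theorem 4). The previous bound was $(\log d)^{1/p}$. The proofs follow the references.

### 1.3 Shortcomings and Future Work

Our norms are built for the graphs they contain. They delimit what a general theory can prove, and are not proposed as practical threat models. We have not optimized the dependence of the constants on $q$ or on the degree.

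The construction uses the sparsity of small subgraphs, and we do not know whether it applies to the classical explicit Ramanujan graphs. We also do not determine the best $\eta$ in Theorem 4. The features in that theorem can be computed on the dataset by semidefinite programming, but our extension to the whole space uses compactness.

### 1.4 Related Work

Expanders need logarithmic distortion in Hilbert space [Linial et al., 1995] and in each $\ell_p$ with $p<\infty$ [Matoušek, 1997]. The same holds in spaces of finite cotype with an unconditional basis [Ozawa, 2004]. Altschuler et al. [2024] and Polavarapu [2026] made this quantitative. The latter shows that, with bounded unconditionality and cotype constants, a bounded-distortion embedding of an $N$-vertex expander forces the cotype exponent to be $\Omega(\log N)$. Theorem 1 shows that without unconditionality the exponent can be $2.01$. Some special expanders embed into no space of nontrivial type, even coarsely [Lafforgue, 2009; Mendel and Naor, 2014], so Theorem 1 cannot hold for all expanders.

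The closest work is that of Cheng and Wang [2026]. They use expanders of large girth to construct a super-reflexive space whose sphere does not embed uniformly into Hilbert space. In view of their work, we claim no priority for a qualitative negative answer to the Pisier–Mendel–Naor question. Bounded distortion requires a different kind of space, since it is impossible in any super-reflexive one (for instance by [Naor, 2021, Theorem 12]).

Our construction draws on several earlier ideas. James [1978] found a nonreflexive space of type 2. Pisier and Xu [1987] obtained nonreflexive spaces of type 2 and cotype $q$ by interpolating between bounded variation and the supremum norm, and our norm is modeled on theirs. Trees embed into such spaces by Bourgain [1986]. Our operator $\mathcal L$ is the Ihara–Bass operator [Bass, 1992] with a matrix parameter, and the associated kernels on trees appear in Pytlik and Szwarc [1986]. Removing long paths from locally sparse graphs is a technique of Arora et al. [2006], also used by Mendel and Naor [2015]. Our sampling step is Maurey's empirical method.

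### 1.5 Background: Spectral Gaps, Type and Cotype

Let $Q$ be a Markov matrix on a finite set, reversible with respect to a probability measure $\pi$. Its *spectral gap* $\gamma$ is the second smallest eigenvalue of $I-Q$. For every Hilbert-valued $f$,
$$\sum_{u,v}\pi(u)Q(u,v)\,|f(u)-f(v)|^2\ \ge\ 2\gamma\operatorname{Var}_\pi f. \tag{2}$$

Let $\epsilon_i$ be independent uniform signs. A space has *type 2* and *cotype $q$* with constant $C$ if all finite sequences in it satisfy
$$C^{-1}\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\Big(\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}\le C\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
The right inequality is type, and the left is cotype. A space satisfying both with $q=2$ is isomorphic to a Hilbert space [Kwapień, 1972].

A map has *distortion* at most $C$ if, after rescaling, it multiplies every distance by a factor in $[1/C,1]$. Graphs carry their shortest-path metric.

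## 2 Expanders in Nearly Euclidean Norms

**Theorem 1.** *For every integer $\Delta\ge3$ and every $q>2$, there are a Banach space $E$ of type 2 and cotype $q$ and a constant $C$ with the following property. With probability tending to 1 as $N\to\infty$ (with $\Delta N$ even), a uniformly random $\Delta$-regular graph on $N$ vertices embeds into $E$ with distortion at most $C$.*

We now describe the construction. Fix $\beta\in(0,1/8]$ with $q(1/2-3\beta)>1$, and set
$$\alpha=\tfrac12-\beta,\qquad \tfrac1r=\tfrac12-2\beta .$$
Given an integer $R\ge1$, let $H=\mathbb R^R$ with the Euclidean norm. Let $Z$ be the shift $Z(a_1,\dots,a_R)=(0,a_1,\dots,a_{R-1})$. It is a contraction, and $Z^R=0$.

A *field* on a graph $G$ with vertex set $V$ is an element $y\in H^V$. We write $|y|_p$ for the $\ell_p$ norm of $(|y_u|)_{u\in V}$. Define
$$(\mathcal L_Gy)_u=(I-Z^2)y_u+Z\sum_{v\sim u}(Zy_u-y_v).$$
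A *knot* of $y$ is a vertex where $\mathcal L_Gy\neq0$, and $k_G(y)$ is the number of knots. If $Z$ were the identity, $\mathcal L_G$ would be the graph Laplacian, and a field with few knots on a path would be piecewise linear.

Let $\mathcal A_j=\{y:\ k_G(y)\le2^j,\ |y|_\infty\le1\}$. A *molecule* is a finite sum
$$\sum_{j\ge0}\lambda_j2^{-j\alpha}y_j,\qquad y_j\in\mathcal A_j,\qquad \sum_j\lambda_j^2\le1 .$$
Let $E_{G,R}$ be the space $H^V$ whose unit ball is the closed convex hull of the molecules and of $\{y:|y|_r\le1\}$. Finally, put $\xi=R^{-1/2}(1,2,\dots,R)$, and send a vertex $w$ to the field
$$x^w_u=Z^{\operatorname{dist}(w,u)}\xi .$$

**Theorem 2.** *There are constants $C_0,C_1$, depending only on $\Delta$, $q$ and $\beta$, such that the following holds. Let $G$ be a finite connected graph of maximum degree at most $\Delta$. Suppose that every set of $k\le e^{C_0R}$ vertices spans at most $(1+\frac1{24R})k$ edges. Then $E_{G,R}$ has type 2 and cotype $q$ with constant $C_1$, and for all vertices $v,w$,*
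$$\tfrac13\min\{\operatorname{dist}(v,w),R\}\le\|x^v-x^w\|\le3\min\{\operatorname{dist}(v,w),R\}.$$

A random regular graph satisfies the hypothesis with $R$ proportional to $\log N$, which is the order of its diameter. This gives Theorem 1.

The proof of Theorem 2 has three parts. First, consider a subtree with two exits. The fields with no knots in it form a uniformly Euclidean space under the supremum norm. Recursive splitting then gives type and cotype estimates on forests.

Second, any $e^{O(R)}$ knots lie in a subgraph that becomes a forest after we cut some widely separated edges. Since $Z^R=0$, each knot sees at most one cut, and the forest estimates transfer to $G$.

Third, arbitrarily long sequences of vectors reduce to short ones. For type we sample, and the $\ell_r$ ball absorbs the error. For cotype we use submultiplicativity.

## 3 A Lower Bound on Adversarial Robustness

**Theorem 3.** *For every $q>2$ there is a constant $C$ such that, for all large $d$, some norm on $\mathbb R^d$ has type 2 and cotype $q$ with constant $C$ and admits a dataset $X$ with $\sigma(X)>0$ and*
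$$\rho(X)\le C\,\sigma(X)/\log d .$$
*Moreover, every embedding of $X$ into Hilbert space has distortion at least $C^{-1}\log|X|$.*

The first bound matches (1). It applies to all features, whatever their output dimension or computational cost. The second matches Bourgain's [1985] upper bound for arbitrary finite metric spaces. Thus no assumption on the type and cotype exponents improves either theorem, unless it makes the space Hilbertian.

## 4 Robust Features for Smooth Norms

For $1<p\le2$, a norm is *$p$-smooth with constant $S$* if
$$\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+2S^p\|y\|^p\quad\text{for all }x,y.$$
Every uniformly smooth or uniformly convex space has an equivalent norm of this kind [Pisier, 1975].

**Theorem 4.** *For every $p\in(1,2]$ and $S\ge1$ there are $\eta>0$ and $C$ such that the following holds. Let $E$ be separable, $p$-smooth with constant $S$, and $D$-isomorphic to a Hilbert space. Put $\Lambda=\log(8D)$.*

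*(a) For every $\pi$-reversible Markov matrix $Q$ with spectral gap $\gamma>0$, and all points $x_u\in E$,*
$$\sum_{u,v}\pi(u)\pi(v)\|x_u-x_v\|^p\le\frac{C\Lambda^{1-\eta}}{\gamma}\sum_{u,v}\pi(u)Q(u,v)\|x_u-x_v\|^p.$$

*(b) Every dataset $X$ in $E$ has a feature $f$ such that $|f(x)-f(x')|^2\le\|x-x'\|^p$ for all $x,x'\in E$, and*
$$\operatorname{Var}_Xf\ \ge\ \frac{1}{C\Lambda^{1-\eta}}\cdot\frac1{N^2}\sum_{i,j}\|x_i-x_j\|^p .$$

In dimension $d\ge2$, John's theorem allows $D=\sqrt d$. Rescaling $f$ then gives
$$\rho(X)\ge c\,\sigma(X)/(\log d)^{(1-\eta)/p}.$$
Part (a) applies to the threshold graphs of Garg et al., and bounds the second eigenvalue of their normalized Laplacians.

Naor [2021, Theorem 12] proved (b) with $\eta=0$. He showed that this is optimal for $p=1$, and suggested after his Question 15 that it might also be optimal for $p>1$. Theorem 4 shows that it is not.

The saving comes from complex analysis. The heat semigroup acting on $E$-valued functions extends boundedly to a sector, a phenomenon discovered by Pisier [1982]. On mean-zero functions, it is exponentially small in $\Lambda$ at times of order $\Lambda/\gamma$. A bounded analytic function cannot become this small abruptly, so the decay must begin earlier.

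## 5 Conclusion

Spread-out data in any norm have robust features, up to a factor $\log d$ in the perturbation radius. We have shown that type and cotype do not reduce this factor short of the Hilbertian case, because nearly Euclidean norms contain expanders with constant distortion. Smoothness reduces it by more than was known.

## Proof of Theorems 1 and 2

In this section, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\Delta$ and $\beta$. The $g_i$ are independent standard Gaussians. We use the fact that a centered Gaussian vector $Y$ in a Hilbert space satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$.

We also use an identity that is immediate from the definition of $\mathcal L$. If $u'$ is a neighbor of $u$, and $y_v=Zy_u$ for every other neighbor $v$ of $u$, then
$$(\mathcal Ly)_u=y_u-Zy_{u'}. \tag{3}$$

**Lemma 1.** *On every finite graph, $\mathcal L$ is invertible, and every vertex in the support of a field is within distance $R-1$ of one of its knots.*

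*Proof.* Let $A$ and $D$ be the adjacency and degree matrices. Then $\mathcal L=I-ZA+Z^2(D-I)$, and $Z$ commutes with $A$ and $D$. Put $A_0=I$, $A_1=A$ and $A_k=AA_{k-1}-(D-I)A_{k-2}$. Since $Z^R=0$, the inverse of $\mathcal L$ is $\sum_{k<R}Z^kA_k$. By induction, $A_k(u,v)=0$ when $\operatorname{dist}(u,v)>k$. ∎

### From sparse graphs to forests

**Lemma 2.** *Suppose every set of $k\le s$ vertices of $G$ spans at most $(1+\frac1{24R})k$ edges. Let $S\subseteq V$ with $1\le|S|\le s/(28R)$. There are a forest $F\subseteq G$ with vertex set $U\supseteq S$ and a linear map $y\mapsto\tilde y$ from $H^U$ to $H^V$ such that:*

*(a) $|\tilde y|_\infty=|y|_\infty$ and $\frac13k_F(y)\le k_G(\tilde y)\le3k_F(y)$;*

*(b) every field on $G$ whose knots lie in $S$ equals $\tilde y$ for some $y$.*

*Proof.* Put $\nu=1/(24R)$, and let $e(U)$ be the number of edges spanned by $U$.

*Choosing $U$.* Among the sets $U\supseteq S$ of size at most $s$, maximize $e(U)-(1+2\nu)|U|$. Comparing with $S$ gives $-\nu|U|\ge-(1+2\nu)|S|$. Hence $|U|\le26R|S|\le s-2R$. By maximality, every set $W$ of at most $2R$ vertices outside $U$ satisfies
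$$e(U\cup W)-e(U)\le(1+2\nu)|W|<|W|+1. \tag{4}$$

Give each vertex at distance $1,\dots,R$ from $U$ a parent one step closer to $U$. Every edge inside the $R$-neighborhood of $U$ is then a parent edge or an edge of $\Gamma=G[U]$. Indeed, any other edge would violate (4), with $W$ the set of vertices outside $U$ on the parent paths from its endpoints.

*Extending fields.* Let $\tilde y=y$ on $U$. Let $\tilde y_v=Z\tilde y_{\mathrm{parent}(v)}$ when $v$ has a parent, and let $\tilde y=0$ elsewhere. Then $|\tilde y|_\infty=|y|_\infty$, and $\tilde y$ vanishes at distance at least $R$ from $U$. By the definition of $\mathcal L$ and (3), $\mathcal L_G\tilde y$ equals $\mathcal L_\Gamma y$ on $U$ and vanishes outside $U$. So $k_G(\tilde y)=k_\Gamma(y)$. Part (b) follows because $\mathcal L_\Gamma$ is surjective and $\mathcal L_G$ is injective.

*Cutting edges.* We claim that $\Gamma$ becomes a forest after removing a set of edges at pairwise $\Gamma$-distance at least $2R$. We prove this for all induced subgraphs of $\Gamma$, by induction on the number of vertices. A vertex of degree at most 1 can be deleted without changing the other distances. A component that is a cycle is handled by cutting one of its edges.

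In the remaining case, all degrees are at least 2 and no component is a cycle. The subgraph has $k$ vertices and $k+j$ edges, with $1\le j\le\nu k$. The number $b$ of vertices of degree at least 3 is at most $2j$. These vertices divide the edges into $j+b\le3j$ paths, possibly closed, whose interior vertices have degree 2. One of these paths has length at least $k/(3j)\ge8R$.

Delete its interior, apply induction, and also cut its middle edge. The result is a forest. The new cut is at distance at least $4R-1$ from the others, and restoring the path creates no route shorter than $8R$. This proves the claim. Let $F$ be the resulting forest on $U$.

*Counting knots.* The fields $\mathcal L_Fy$ and $\mathcal L_\Gamma y$ differ only at endpoints of cut edges that meet the support of $y$. By Lemma 1, each such edge is within $\Gamma$-distance $R-1$ of an $F$-knot, and also of a $\Gamma$-knot. No vertex is this close to two cut edges. So there are at most $\min\{k_F(y),k_\Gamma(y)\}$ such edges, and (a) follows. ∎

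### Fields on a forest

Fix a forest $F$ of maximum degree at most $\Delta$. In this subsection, knots refer to $F$.

A *cell* is a connected vertex set with at most two edges leaving it. A *tile* is a cell or a single vertex. If a tile $P$ has more than one vertex, let $W_P$ be the space of fields $y1_P$, where $y$ has no knot in $P$. If $P$ is a single vertex, let $W_P$ consist of all fields supported on it. In both cases, every member of $W_P$ has at most $\max\{4,\Delta+1\}=\Delta+1$ knots.

**Lemma 3.** *For every tile $P$, the space $(W_P,|\cdot|_\infty)$ is 17-isomorphic to a Hilbert space.*

*Proof.* Single vertices are immediate. Otherwise, if no edge leaves $P$, then $W_P=0$ by Lemma 1. In the remaining case, let $u_0,\dots,u_\ell$ be the path in $P$ joining the inner endpoints of the leaving edges. Take $\ell=0$ if there is only one such endpoint.

Let $y\in W_P$. Apply (3) to the subtrees hanging from this path, starting at their leaves. Each value off the path is $Z$ times the value at the next vertex towards the path. Writing $y_t=y_{u_t}$, we get $|y|_\infty=\max_t|y_t|$. This settles the case $\ell=0$.

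For $0<t<\ell$, the equation at $u_t$ reads $y_t-Zy_{t-1}=Z(y_{t+1}-Zy_t)$. Put $h=y_\ell-Zy_{\ell-1}$, so that $y_t-Zy_{t-1}=Z^{\ell-t}h$. Define $B_j=\sum_{0\le i<j}Z^{2i}h$. Telescoping gives
$$y_t-Z^jy_{t-j}=Z^{\ell-t}B_j\qquad(0\le j\le t\le\ell).$$
Also, $B_{t+j}=B_t+Z^{2t}B_j$ for all $t,j\ge0$.

Taking $t=\ell$ gives $|B_j|\le2|y|_\infty$ for $j\le\ell$, and hence $|B_j|\le4|y|_\infty$ for $j\le2\ell$. Taking $j=t$ gives $|y_t|\le|y_0|+|B_t|$. Averaging $|B_t|\le|B_{t+j}|+|B_j|$ over $1\le j\le\ell$ gives, for $t\le\ell$,
$$|B_t|\le4\Big(\frac1{2\ell}\sum_{j=1}^{2\ell}|B_j|^2\Big)^{1/2}.$$
Thus the quadratic form $|y_0|^2+\frac1{2\ell}\sum_{j=1}^{2\ell}|B_j|^2$ lies between $|y|_\infty^2/17$ and $17|y|_\infty^2$. ∎

We next define how to *split* a cell $I$ at a vertex $c\in I$. If two edges leave $I$, let $c'$ be the median of $c$ and their inner endpoints. Otherwise let $c'=c$. The *pieces* of the split are the *pivots* $\{c\},\{c'\}$ and the components of $I\setminus\{c,c'\}$. We call $I$ their parent. There are at most $2\Delta+2$ pieces. By the choice of $c'$, each component is again a cell.

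Given nonnegative vertex weights $\mu$, build a hierarchy as follows. Start from the components of $F$. Split each cell of positive weight at a weighted centroid, so that every resulting component has at most half its weight, and recurse on these components. Pivots are not split further. Cells of weight zero are not split either, and are called *terminal*. For $h\in\mathbb Z$, let $\mathcal P_h$ be the set of pieces whose parent has weight in $(2^{h-1},2^h]$. The hierarchy has two properties.

**(H1)** The parents of the pieces in $\mathcal P_h$ are pairwise disjoint, because weights halve. So the pieces in $\mathcal P_h$ are disjoint, and $|\mathcal P_h|\lesssim2^{-h}\mu(F)$.

**(H2)** For a field $y$, let $\mathcal D(y)$ be the set of pieces whose parent contains a knot of $y$ and which are either pivots or free of knots of $y$. Then $y1_P\in W_P$ for every $P\in\mathcal D(y)$. These pieces, together with the terminal cells that contain a knot, partition the components of $F$ that contain a knot. On all other components, $y=0$ by Lemma 1.

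**Lemma 4.** *Let $y_1,\dots,y_m$ be fields on $F$ with at most $n$ knots each and $|y_i|_\infty\le1$. Let $\sum_ib_i^2\le1$. Then $\sum_ig_ib_iy_i$ is a finite sum $\sum_{l\ge0}\sum_hY_{l,h}$ of random fields such that $k_F(Y_{l,h})\le(\Delta+1)2^l$ and*
$$\Big\|\sum_h|Y_{l,h}|_\infty\Big\|_{L_2}\lesssim u^\alpha\min\{u,1/u\}^{\beta/2},\qquad\text{where }u=n2^{-l}.$$

*Proof.* Discard the indices with $b_i=0$. Use the hierarchy for the weights
$$\mu(v)=\sum_ib_i^2\,1[v\text{ is a knot of }y_i].$$
Then $\mu(F)\le n$, and terminal cells contain no knots. By (H2), the sum equals $\sum_PY_P$, where
$$Y_P=\sum_{i:\,P\in\mathcal D(y_i)}g_ib_iy_i1_P\in W_P .$$
Let $s_P^2$ be the sum of $b_i^2$ over the same indices. For $P\in\mathcal P_h$ we have $s_P^2\le\min\{1,2^h\}$. Lemma 3 gives $\mathbb E|Y_P|_\infty^4\lesssim s_P^4$. With (H1), this yields
$$\mathbb E\sum_{P\in\mathcal P_h}|Y_P|_\infty^2\lesssim n,\qquad \mathbb E\sum_{P\in\mathcal P_h}|Y_P|_\infty^4\lesssim n2^{-|h|}. \tag{5}$$

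Sort the fields $Y_P$ with $P\in\mathcal P_h$ by decreasing supremum norm. Let $Y_{l,h}$ be the sum of those with rank in $[2^l,2^{l+1})$. It has at most $(\Delta+1)2^l$ knots. The supports are disjoint, so its supremum norm is that of the field of rank $2^l$. By (5),
$$\big\||Y_{l,h}|_\infty\big\|_{L_2}\lesssim\min\{u^{1/2},(u2^{-|h|})^{1/4}\}.$$
If $u\ge1$, sum the second bound over $h$ and use $1/4\le\alpha-\beta/2$. If $u<1$, take the geometric mean of the two bounds with weights $1-2\beta$ and $2\beta$. This is $u^{\alpha+\beta/2}2^{-\beta|h|/2}$, which we again sum over $h$. ∎

For a linear functional $\varphi$ on the fields of a graph $\Gamma$, define
$$K_\Gamma(t,\varphi)=\max\{\varphi(y):\ k_\Gamma(y)\le t,\ |y|_\infty\le1\}.$$
Put $\omega(x)=\max\{x^{1/r},x^{1/2}\}$.

**Lemma 5.** *Let $n\ge1$ and $m\ge2$ be integers. Suppose that $K_F(t,\varphi_i)\le a_i\,\omega(t/n)$ for all $i\le m$ and all integers $t\ge1$. Put $\Phi=\sum_i\epsilon_i\varphi_i$ and $a=(\sum_ia_i^2)^{1/2}$. Then*
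$$\|K_F(n,\Phi)\|_{L_2}\lesssim a\,m^{2\beta}\log m .$$

*Proof.* Write $\|\varphi\|_P$ for the norm of $\varphi$ on $(W_P,|\cdot|_\infty)$. For any $t$ disjoint tiles, adding norming fields gives
$$\sum_P\|\varphi_i\|_P\le K_F((\Delta+1)t,\varphi_i)\lesssim a_i\,\omega(t/n). \tag{6}$$

Call a tile *heavy for $i$* if $\|\varphi_i\|_P>Ca_i/(n\sqrt m)$. For a suitable $C\lesssim1$, (6) shows that there are no $nm$ disjoint tiles that are heavy for $i$.

Hence some set of at most $nm$ vertices meets all of these tiles. To find it, root the forest. Choose a remaining heavy tile whose top vertex is deepest, mark that vertex, discard all tiles containing it, and repeat. The chosen tiles are disjoint, so the process takes fewer than $nm$ steps.

Let $\mu$ be counting measure on the vertices marked for any $i$. Then $\mu(F)\le nm^2$. Use the hierarchy for $\mu$, in which $\mathcal P_h$ is empty for $h<0$. Let $y$ have at most $n$ knots and $|y|_\infty\le1$. We bound the contributions to $\Phi(y)$ from the decomposition (H2) by quantities that do not depend on $y$.

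*Terminal cells.* Split each terminal cell containing a knot at that knot, and repeat on the resulting cells. There are at most $n$ splits. They produce $O(n)$ tiles $P$ with $y1_P\in W_P$, and none of these tiles is heavy. Their total contribution is $\lesssim\sum_ia_i/\sqrt m\le a$.

*Classes with $2^h>m^3$.* By (H1) and (6),
$$\sum_{P\in\mathcal P_h}\|\Phi\|_P\lesssim(m^22^{-h})^{1/r}\sum_ia_i .$$
The sum over these $h$ is $\lesssim m^{-1/r}\sqrt m\,a=m^{2\beta}a$.

*Classes with $1\le2^h\le m^3$.* Fix one of these $O(\log m)$ classes. For each $i$, rank its pieces by decreasing $\|\varphi_i\|_P$. Call those of rank at most $n/m$ the *head* of $i$. By (6), the sum of $\|\varphi_i\|_P$ over all $i$ and all $P$ in the head of $i$ is $\lesssim m^{-1/r}\sum_ia_i\le m^{2\beta}a$.

By (6) again, the value of rank $t$ is $\lesssim a_i\omega(t/n)/t$. The class has $O(nm^2)$ pieces, so
$$\sum_{P\text{ outside the head of }i}\|\varphi_i\|_P^2\lesssim a_i^2\sum_{n/m<t\le O(nm^2)}\frac{\omega(t/n)^2}{t^2}\lesssim\frac{a_i^2m^{4\beta}}n .$$
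Let $\Phi_P$ be the sum of $\epsilon_i\varphi_i$ over those $i$ whose head omits $P$. By Lemma 3, $\mathbb E\sum_P\|\Phi_P\|_P^2\lesssim a^2m^{4\beta}/n$.

The parents in this class are disjoint, so only $O(n)$ of its pieces lie in $\mathcal D(y)$. By Cauchy–Schwarz, their remaining contribution is $\lesssim(n\sum_P\|\Phi_P\|_P^2)^{1/2}$. This has $L_2$ norm $\lesssim m^{2\beta}a$. Summing over the classes proves the lemma. ∎

### Proof of Theorem 2

We apply Lemma 2 twice, each time to a set of $e^{O(R)}$ vertices. The constant $C_0$ is chosen large enough for both applications, and so that $e^{C_0R}\ge4R+1$. No implied constant depends on $C_0$.

**Distances.** Take a breadth-first tree of the ball of radius $R$ around $w$. The ball has at most one edge outside this tree. Two such edges, with their tree paths to $w$, would give $k\le4R+1$ vertices spanning at least $k+1$ edges, against the hypothesis. By (3), the only possible knots of $x^w$ are $w$ and the endpoints of that edge. So $x^v-x^w$ has at most $6\le2^3$ knots, and
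$$\|x^v-x^w\|\le8^\alpha|x^v-x^w|_\infty\le3|x^v-x^w|_\infty .$$

Every molecule has supremum norm at most $(\sum_j2^{-2j\alpha})^{1/2}<\sqrt3$. Hence $|y|_\infty\le\sqrt3\,\|y\|$ for all $y$. Finally,
$$|\xi-Z^t\xi|^2=\frac1R\sum_{k=1}^R\min\{k,t\}^2\in\big[\tfrac13\min\{t,R\}^2,\ \min\{t,R\}^2\big].$$
This expression is nondecreasing in $t$, and $Z$ is a contraction. So $|x^v-x^w|_\infty$ is attained at $v$ and equals $|\xi-Z^{\operatorname{dist}(v,w)}\xi|$. Both distance bounds follow.

**High levels.** By Lemma 1, a field in $\mathcal A_j$ is supported on at most $2^j\Delta^R$ vertices. Put $J=\lceil R\log_2\Delta/\beta\rceil$. Then
$$|2^{-j\alpha}y|_r\le\Delta^{R/r}2^{-\beta j}\le2^{-\beta(j-J)}\qquad(y\in\mathcal A_j). \tag{7}$$
Call a molecule *low* if it uses only levels $j\le J$. By (7), every molecule is a low molecule plus a field of $\ell_r$ norm $O(1)$.

**Type 2.** Rademacher averages are bounded by a constant times Gaussian averages. So it suffices to prove $\mathbb E\|\sum_ig_ia_ix_i\|^2\lesssim1$ when $\sum_ia_i^2=1$ and $\|x_i\|\le1$. By convexity, we may assume that each $x_i$ is a molecule or satisfies $|x_i|_r\le1$.

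Since $2<r\le4$, every centered Gaussian field $Y$ satisfies
$$\mathbb E\|Y\|^r\le\mathbb E|Y|_r^r\le3\sum_u(\mathbb E|Y_u|^2)^{r/2}. \tag{8}$$
For $Y=\sum_ig_ia_iz_i$, Jensen's inequality bounds the right side by $3\max_i|z_i|_r^r$. This handles all terms of bounded $\ell_r$ norm. We may therefore assume that every $x_i$ is a low molecule. Then $|x_i|_2^2\le B$, where $B=3\cdot2^{J+1}\Delta^R=e^{O(R)}$.

*Reducing the number of vectors.* Let $\Sigma=\sum_ia_i^2\,x_i\otimes x_i$ be the covariance of $Y=\sum_ig_ia_ix_i$. Sample $M$ of the $x_i$ independently with probabilities $a_i^2$. A second moment computation gives an outcome $x'_1,\dots,x'_M$ for which $\Sigma'=\frac1M\sum_ix_i'\otimes x'_i$ satisfies $\|\Sigma-\Sigma'\|_{\mathrm{HS}}\le B/\sqrt M$.

Let $\Sigma''$ be the positive part of $\Sigma-\Sigma'$. Let $Y'$ and $Y''$ be independent centered Gaussian fields with covariances $\Sigma'$ and $\Sigma''$. Since $\Sigma\preceq\Sigma'+\Sigma''$, the field $Y'+Y''$ is distributed as $Y$ plus an independent centered field. By Jensen's inequality,
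$$\mathbb E\|Y\|^2\le\mathbb E\|Y'+Y''\|^2.$$
We have $\sum_u\mathbb E|Y''_u|^2=\operatorname{tr}\Sigma''\le\operatorname{tr}\Sigma\le B$ and $\mathbb E|Y''_u|^2\le RB/\sqrt M$. By (8),
$$\mathbb E\|Y''\|^r\le3B\,(RB/\sqrt M)^{(r-2)/2}.$$
This is at most 1 for a suitable $M=e^{O(R)}$. It remains to bound $Y'=M^{-1/2}\sum_{i\le M}g_ix_i'$.

*Passing to a forest.* Write $x'_i=\sum_{j\le J}\lambda_{ij}2^{-j\alpha}y_{ij}$ with $y_{ij}\in\mathcal A_j$. Put $A_j^2=\frac1M\sum_i\lambda_{ij}^2$, so that $\sum_jA_j^2\le1$. The fields $y_{ij}$ have at most $M2^{J+1}=e^{O(R)}$ knots in total. Apply Lemma 2 to a set containing these knots. Each $y_{ij}$ is then the extension of a field on $F$ with at most $3\cdot2^j$ knots and supremum norm at most 1.

For each $j$ with $A_j>0$, apply Lemma 4 with $n=3\cdot2^j$ and $b_i=\lambda_{ij}/(\sqrt MA_j)$. Extend the resulting fields back to $G$. With $\kappa=\lceil\log_2(3\Delta+3)\rceil$, we obtain
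$$Y'\in\sum_{l\ge0}\theta_l\operatorname{conv}(\mathcal A_{l+\kappa}),$$
where the random numbers $\theta_l\ge0$ satisfy
$$2^{l\alpha}\|\theta_l\|_{L_2}\lesssim\sum_jA_j2^{-\beta|l-j|/2}.$$
The definition of the norm and Young's convolution inequality now give
$$\mathbb E\|Y'\|^2\le\sum_l2^{2(l+\kappa)\alpha}\,\mathbb E\theta_l^2\lesssim\sum_jA_j^2\le1 .$$
This proves type 2.

**Cotype $q$.** Put $c_j(\varphi)=2^{-j\alpha}K_G(2^j,\varphi)$, and let $r'$ be the exponent conjugate to $r$. The dual norm is
$$\|\varphi\|_*=\max\Big\{|\varphi|_{r'},\Big(\sum_jc_j(\varphi)^2\Big)^{1/2}\Big\}.$$
By (7),
$$\|\varphi\|_*^2\lesssim|\varphi|_{r'}^2+\sum_{j\le J}c_j(\varphi)^2. \tag{9}$$

Let $\tau_m$ be the best constant in the type 2 inequality for $m$ vectors of the dual space. We estimate it for one integer $m\ge2$, to be chosen in terms of $\Delta$ and $\beta$. Take $\varphi_1,\dots,\varphi_m$ and put $\Phi=\sum_i\epsilon_i\varphi_i$. Minkowski's and Hölder's inequalities give
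$$\mathbb E|\Phi|_{r'}^2\le\Big(\sum_i|\varphi_i|_{r'}^{r'}\Big)^{2/r'}\le m^{4\beta}\sum_i\|\varphi_i\|_*^2. \tag{10}$$

For each sign vector and each $j\le J$, choose a field attaining $K_G(2^j,\Phi)$. Together these fields have at most $2^{m+J+1}$ knots. Apply Lemma 2 to a set containing them, and let functionals act on fields on $F$ through $y\mapsto\tilde y$. Then
$$K_G(2^j,\Phi)\le K_F(3\cdot2^j,\Phi)\quad(j\le J),\qquad K_F(t,\varphi_i)\le K_G(3t,\varphi_i).$$

Put $\bar c_{ij}=\sup_l2^{-\beta|l-j|}c_l(\varphi_i)$. Then $\sum_j\bar c_{ij}^2\lesssim\|\varphi_i\|_*^2$. Since $\alpha+\beta=1/2$ and $\alpha-\beta=1/r$, we have
$$K_G(2^l,\varphi_i)\le2^{j\alpha}\bar c_{ij}\,\omega(2^{l-j}).$$
So Lemma 5 applies with $n=3\cdot2^j$ and $a_i=O(2^{j\alpha}\bar c_{ij})$. It gives
$$\mathbb E\,c_j(\Phi)^2\lesssim m^{4\beta}(\log m)^2\sum_i\bar c_{ij}^2\qquad(j\le J).$$
Sum over $j$ and use (9) and (10). We get $\tau_m\lesssim m^{2\beta}\log m$, with an implied constant independent of $m$. Fix $m$ so large that this bound implies $\tau_m\le m^{3\beta}$. For this $m$, we have $2^{m+J+1}=e^{O(R)}$, as required.

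Grouping vectors into blocks and giving each block an extra random sign shows that $\tau_{ab}\le\tau_a\tau_b$. Hence $\tau_k\lesssim k^{3\beta}$ for every $k$.

Now take finitely many vectors in $E_{G,R}$ with $\|x_1\|\ge\|x_2\|\ge\cdots$, and put $A^2=\mathbb E\|\sum_i\epsilon_ix_i\|^2$. Choose unit functionals $\varphi_i$ with $\varphi_i(x_i)=\|x_i\|$. Then
$$k\|x_k\|\le\mathbb E\Big(\sum_{i\le k}\epsilon_i\varphi_i\Big)\Big(\sum_i\epsilon_ix_i\Big)\le\tau_k\sqrt k\,A .$$
So $\|x_k\|\lesssim k^{-(1/2-3\beta)}A$. Since $q(1/2-3\beta)>1$, summing $q$th powers proves cotype $q$. ∎

### Proof of Theorem 1

Let $E$ be the $\ell_2$-sum of the spaces $E_{G,R}$ over the countably many pairs $(G,R)$ allowed in Theorem 2. Type 2 passes to this sum directly. Cotype $q$ passes to it by Minkowski's inequality.

We check the sparsity hypothesis in the configuration model. This suffices, because that model is simple with probability bounded away from zero, and is then uniform [Bollobás, 1980].

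Fix $\nu>0$ and $k\le\sqrt N$, and put $j=\lfloor\nu k\rfloor+1$. If a set of $k$ vertices spans at least $k+j$ edges, choose one half-edge from each of $k+j$ of them. There are at most $2^{\Delta k}$ choices. For each choice, exposing the partners in turn bounds its probability by $(2k/N)^{k+j}$. For large $N$, the expected number of such sets is therefore at most
$$\Big(\frac{eN}k\Big)^k2^{\Delta k}\Big(\frac{2k}N\Big)^{k+j}\le(e2^{\Delta+1})^kN^{-j/3}\le N^{-1/6}\big(e2^{\Delta+1}N^{-\nu/6}\big)^k .$$
The last step uses $j\ge(1+\nu k)/2$.

Take $R=\lfloor c\log N\rfloor$ and $\nu=1/(24R)$. For a small enough constant $c>0$, the sum over $k$ tends to zero and $e^{C_0R}\le\sqrt N$.

By Friedman [2008], the second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+o(1)$ with probability tending to 1. The random walk then has spectral gap at least $1/20$, so the graph is connected with diameter $O(\log N)$. Thus $\min\{\operatorname{dist},R\}$ is within a constant factor of $\operatorname{dist}$, and Theorem 2 gives the embedding. ∎

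## Proof of Theorem 3

Take an even $N\in\{d-1,d\}$. By Theorem 1 and its proof, some cubic graph on $N$ vertices has spectral gap at least $1/20$ and embeds into $E$ with bounded distortion. Scale the embedding to be 1-Lipschitz. Let $X$ be its image, viewed in a $d$-dimensional subspace of $E$. The average distance in a cubic graph is $\Omega(\log N)$, so $\sigma(X)\ge c\log d$.

If $\operatorname{Var}_Xf=1$, then (2) gives an edge on which $f$ changes by at least $1/\sqrt{10}>1/4$. Its endpoints are at distance at most 1, so $\rho(X)\le1$.

For the second claim, (2) shows that every 1-Lipschitz map from $X$ to Hilbert space has variance at most 10. Its average distance is therefore bounded, and its distortion is $\Omega(\sigma(X))=\Omega(\log N)$. ∎

## Proof of Theorem 4

Here constants depend only on $p$ and $S$, and $p'=p/(p-1)$. We use two known consequences of $p$-smoothness, each with a constant $K=K(p,S)$.

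- Every $E^*$-valued martingale satisfies $\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|^{p'}\le K^{p'}\mathbb E\|M_n\|^{p'}$ [Pisier, 1975].
- Every stationary reversible finite Markov chain $(u_k)$ and all points $x_u\in E$ satisfy $\mathbb E\|x_{u_n}-x_{u_0}\|^p\le K^pn\,\mathbb E\|x_{u_1}-x_{u_0}\|^p$ [Naor et al., 2006].

Put $L=I-Q$ and $T_t=e^{-tL}$. The next lemma is a form of Pisier's [1982] analyticity theorem. We include a proof, using the martingale of Ball [1992].

**Lemma 6.** *There is $B=B(p,S)\ge1$ such that $\|LT_t\|\le B/t$ on $L_p(\pi;E)$ for all $t>0$.*

*Proof.* Let $W=T_{\tau/2}$, and let $(u_k)$ be the stationary chain with matrix $W$. For $g\in L_{p'}(\pi;E^*)$, the sequence $M_k=(W^{n-k}g)(u_k)$ is a martingale. By reversibility,
$$\mathbb E[M_k-M_{k-1}\mid u_k]=(W^{n-k}(I-W^2)g)(u_k).$$
Since $W$ is a contraction, the first fact above gives $n\|W^n(I-W^2)g\|^{p'}\le K^{p'}\|g\|^{p'}$.

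Fix an integer $n\ge(2K)^{p'}$. Define $h(s)=\sup_{\tau>0}\|T_{s\tau}(I-T_\tau)\|$, with norms taken on $L_p(\pi;E)$. By duality, $h(n/2)\le1/2$. The identity $2(I-T_\tau)=(I-T_{2\tau})+(I-T_\tau)^2$ gives
$$h(2s)\le\tfrac12h(s)(1+h(s)).$$
Hence $h(2^kn/2)\le\frac12(3/4)^k$. Using the recurrence once more,
$$2^kh(2^kn/2)\le\tfrac12\prod_{i\ge0}\big(1+\tfrac12(3/4)^i\big)<4 .$$
Take $\tau=2t/(2^kn)$, divide by $\tau$, and let $k\to\infty$. This gives $\|LT_t\|\le2n/t$. ∎

**Part (a).** Let $a(t)\le1$ be the norm of $T_t$ on the mean-zero subspace of $L_p(\pi;E)$. On Hilbert-valued functions, $T_t-\mathbb E_\pi$ has norm at most 2 on $L_1$ and at most $e^{-\gamma t}$ on $L_2$. Interpolation gives $a(t)\le2De^{-2\gamma t/p'}$.

Take a mean-zero unit vector $x\in L_p(\pi;E)$ and a unit functional $g$. The function $\psi(t)=g(T_tx)$ is a finite sum of exponentials, so it is entire. Writing $L^kT_t=(LT_{t/2k})^kT_{t/2}$, Lemma 6 gives
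$$|\psi^{(k)}(t)|\le a(t/2)\,(2Bk/t)^k .$$
Put $\theta=\arctan(1/(4eB))$. Expand $\psi$ around $\operatorname{Re}\zeta$ and use $k^k/k!\le e^k$. This gives
$$|\psi(\zeta)|\le2\min\{1,e^{\Lambda-\gamma\operatorname{Re}\zeta/p'}\}\qquad(|\arg\zeta|\le\theta).$$

Set $\eta=2\theta/\pi$, where $\pi$ is the usual constant, and set $t_0=4p'\Lambda/\gamma$. Consider
$$\psi(\zeta)\exp\big(\Lambda(\zeta/t_0)^{1/\eta}\big)\qquad\text{on }\{|\arg\zeta|\le\theta,\ |\zeta|\le t_0\}.$$
On the two straight sides, the exponential has modulus 1. On the arc, it has modulus at most $e^\Lambda$, while $|\psi|\le2e^{-\Lambda}$ because $\operatorname{Re}\zeta\ge t_0/2$. By the maximum principle, the product is bounded by 2 throughout.

Since $\Lambda\ge2$, we may evaluate at $t=t_0(2/\Lambda)^\eta$. We obtain $a(t)\le2e^{-2}<1/2$, with $t=O(\Lambda^{1-\eta}/\gamma)$.

Thus $\|x\|\le2\|x-T_tx\|$ for every mean-zero $x$. The operator $T_t$ is the average of $Q^n$ over a Poisson variable $n$ of mean $t$. Jensen's inequality and the second fact above give
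$$\|x-T_tx\|^p\le K^pt\sum_{u,v}\pi(u)Q(u,v)\|x_u-x_v\|^p .$$
The left side of (a) is at most $2^p\|x-\mathbb E_\pi x\|^p$, so (a) follows.

**Part (b).** We use the standard duality between variance and spectral gaps [Sun et al., 2006; Naor, 2021]. Let $\Omega\subset E$ be finite, with a probability measure $\pi$ of full support. Maximize $\operatorname{Var}_\pi f$ subject to $|f(u)-f(v)|^2\le\|u-v\|^p$ on $\Omega$.

This is a semidefinite program. Its dual minimizes $\sum_{\{u,v\}}w_{uv}\|u-v\|^p$ over weights $w\ge0$ satisfying
$$\sum_{\{u,v\}}w_{uv}(h(u)-h(v))^2\ge\operatorname{Var}_\pi h\qquad\text{for all }h:\Omega\to\mathbb R.$$
Modulo constant functions the dual is strictly feasible, so the two values agree.

Given feasible $w$ and small $\gamma>0$, set $Q(u,v)=\gamma w_{uv}/\pi(u)$ for $u\ne v$, and put the remaining mass on the diagonal. This Markov matrix is reversible and has spectral gap at least $\gamma$. By (a), the common value of the two programs is at least
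$$\frac1{2C\Lambda^{1-\eta}}\sum_{u,v}\pi(u)\pi(v)\|u-v\|^p .$$

Apply this to finite sets $\Omega_k\supseteq X$ that increase to a dense subset of $E$. Let $\pi_k$ mix the empirical measure of $X$ with the uniform measure on $\Omega_k$. Give the latter a weight $e_k>0$ with $e_k(1+\operatorname{diam}\Omega_k)^p\to0$. Translate the resulting features so that they vanish at $x_1$.

Their Gram matrices are pointwise bounded, so a subsequence converges pointwise to a positive semidefinite kernel. This kernel defines a map from the dense subset into $\ell_2$ that satisfies both inequalities in (b), with $2C$ in place of $C$. The map extends to $E$ by continuity. ∎
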